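# Exact $H_\infty$ and Stabilizability Tests over Multiple Gilbert–Elliott Channels Must Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-feedback $H_\infty$ control of a Markovian jump linear system over $m$ independent Gilbert–Elliott channels with acknowledgments leads to $2^m$ coupled Riccati equations per mode. We prove that exact tests cannot avoid this growth. Consider any necessary and sufficient condition for an attenuation level that consists of polynomial or matrix inequalities, of degree and order at most $2^{\mathrm{poly}(m)}$, in the plant data, the channel data and auxiliary unknowns. It must have at least $2^m/\mathrm{poly}(m)$ unknowns, even for scalar time-invariant plants. For two-dimensional jump plants with $O(m^2)$ modes, the same bound holds for mean-square stabilizability over any prescribed channels that have memory and transition probabilities in $(0,1)$. For every such channel with rational parameters, deciding stabilizability of a two-dimensional jump plant over many copies of it is EXPTIME-hard. No complexity conjecture is used. The results concern exact tests and do not exclude efficient approximations.

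## I. Introduction

In a networked control system, commands may be lost on their way to the actuators. The Bernoulli model treats successive losses as independent [2]. The Gilbert–Elliott model accounts for bursts by using a two-state Markov chain. Under a TCP-like protocol, the controller learns which packets arrived and can use this to predict the next losses. If the plant also switches randomly among linear models, it is a Markovian jump linear system (MJLS) [3].

For several Bernoulli channels, the linear quadratic and minimax problems are solved in [4] and [5] with a single control Riccati equation. One Gilbert–Elliott channel gives two coupled equations [6]. Mazumdar, Krishnaswamy and Majhi [1] solve the $H_\infty$ problem for an MJLS over $m$ such channels. They obtain one equation for every mode and every pattern of acknowledgments. They also plot the critical attenuation level $\gamma_c$ against the arrival probabilities, and observe that it becomes infinite below a critical probability.

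One would like an exact description of this feasible region that does not enumerate the $2^m$ patterns, such as a linear matrix inequality (LMI) of moderate size. The same obstacle occurs in estimation, where [7] obtains linear complexity by settling for local optimality and sufficient conditions.

In this paper, we show that no such description exists. Call a test *exact* if it is necessary and sufficient. Let $N$ be its number of real unknowns and $\Delta$ the degree of its polynomial inequalities.

1. For scalar time-invariant plants, $\gamma_c$ has algebraic degree at least $2^{2^m-1}$ as a function of the plant and channel data. Every exact test for a level that is polynomial in these data has $N\log\Delta=\Omega(2^m)$ (Theorem 5).
2. Fix any channels with transition probabilities in $(0,1)$, of which $b\ge2$ have memory. Every exact test for stabilizability of two-dimensional jump plants with $O(b^2)$ modes has $N\log\Delta=\Omega(2^b)$ (Theorem 10). The Riccati equations match this up to polynomial factors.
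3. For any one such channel with memory and rational parameters, stabilizability of two-dimensional jump plants over $m$ copies of it is EXPTIME-hard (Theorem 11). It is therefore provably undecidable in polynomial time.

Most hardness results in control assume $\mathrm P\ne\mathrm{NP}$; see the survey [8] and the recent results on static output feedback [9], [10]. Unconditional results are known for queueing networks [11] and for arbitrary switching, where no finite algebraic stability criterion exists [12]. We know of no earlier unconditional bound for the present problem.

Several tools are borrowed. Galois groups were used to bound the degree of optimal values in [13], and the degree of semidefinite programs is studied in [14]. Simulating circuits by repeated squaring, with signed quantities stored as differences, appears in [15], [16]. The main new steps are the use of lossy channels as an exact memory with exponentially many addresses, and a way to square repeatedly with both signs although the Riccati map is concave.

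Section II formulates the problem. Section III proves the three bounds, Section IV gives an example, and Section V concludes.

***Notation:*** $\|x\|_P^2=x^TPx$ and $\mathbf 1=(1,1)^T$. Functions on $\{0,1\}^b$ are identified with vectors in $(\mathbb R^2)^{\otimes b}$. Their products, quotients and inequalities are pointwise. A *product function* has the form $h_1\otimes\dots\otimes h_b$. A *product operator* is a tensor product of $2\times2$ matrices. An operator is *structured* if it is given as a sum of product operators, called its terms.

## II. Problem Formulation

Consider the system

$$
\begin{aligned}
x_{k+1}&=A(r_k)x_k+B(r_k)\xi_ku_k+D_1(r_k)w_k,\\
z_k&=C(r_k)x_k+D(r_k)\xi_ku_k,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^{n_w}$. The mode $r_k$ is an irreducible, aperiodic Markov chain with $\mathcal M$ states. We assume $C^TC>0$, $D^TD>0$ and $C^TD=0$ in every mode.

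The $i$th entry of the diagonal matrix $\xi_k$ is $1$ if packet $i$ arrives and $0$ otherwise. We identify $\xi_k$ with its pattern in $\{0,1\}^m$. The entries are Markov chains, independent of each other and of $\{r_k\}$, with transition matrices

$$
T_i=\begin{bmatrix}1-\bar\mu^i&\bar\mu^i\\ 1-\bar v^i&\bar v^i\end{bmatrix},\qquad \bar\mu^i,\bar v^i\in(0,1).
$$

Channel $i$ *has memory* if $\bar v^i\ne\bar\mu^i$, that is, if $T_i$ is invertible. At time $k$ the controller knows $x_k$, $r_k$ and $\xi_{k-1}$, together with their past values.

**Definition 1.** The plant is *stabilizable* if some feedback $u_k=K(r_k,\xi_{k-1})x_k$ gives $\mathbb E\|x_k\|^2\to0$ from every initial condition when $w\equiv0$. A level $\gamma>0$ is *feasible* if there are gains $K(r,\eta)$ and matrices $\Xi(r,\eta)>0$ such that

$$
\mathbb E\Big[\|z_k\|^2+\|x_{k+1}\|^2_{\Xi(r_{k+1},\xi_k)}\,\Big|\,r_k=r,\ \xi_{k-1}=\eta\Big]\le\|x_k\|^2_{\Xi(r,\eta)}+\gamma^2\|w_k\|^2\tag{2}
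$$

for all $r,\eta,x_k,w_k$. The infimum of the feasible levels is $\gamma_c$, with $\gamma_c=\infty$ if there are none. □

**Note 1.** The plant is stabilizable if and only if $\gamma_c<\infty$. Indeed, (2) with $w\equiv0$ makes $\sum_k\mathbb E\|x_k\|^2$ finite. Conversely, a stable closed loop has a quadratic Lyapunov function [3], and a large multiple of it satisfies (2) for large $\gamma$. □

**Definition 2.** Fix the dimensions, and let $\theta$ be the vector of problem data. A *test* with $N\ge1$ unknowns and degree $\Delta\ge2$ is a statement

$$\text{“there exists }v\in\mathbb R^N\text{ such that }\mathcal F(\theta,v)\text{”}.$$

Here $\mathcal F$ is a Boolean combination of finitely many real polynomial equations and inequalities of degree at most $\Delta$. A *level test* has $\gamma$ among its data. It is *exact* if it holds whenever $\gamma>\gamma_c$ and fails whenever $\gamma<\gamma_c$. A *stabilizability test* is exact if it holds precisely for the stabilizable plants. □

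**Remark 1.** The number of inequalities and their real coefficients are unrestricted. A linear or nonlinear matrix inequality is expressed through principal minors, so $\Delta$ is at most its order times the degree of its entries. Inverses, square roots and eigenvalues can be introduced as unknowns. An algorithm that uses at most $N$ exact arithmetic operations, square roots and comparisons gives a test with $O(N)$ unknowns and degree $2$. □

*Problem:* How many unknowns must an exact test have, and how much time must an exact algorithm take?

The known upper bound is as follows.

**Proposition 1.** If only $b$ specified channels have memory, there is an exact level test with $N\le\mathcal M2^bn(n+m)+1$ and $\Delta\le(n+n_w)(m+6)$. Treating $\gamma$ as a further unknown gives an exact stabilizability test.

*Proof:* Suppose (2) holds at some level below $\gamma'$. The finite horizon Riccati iterates of [1] at level $\gamma'$, started from zero, are then well defined, nondecreasing and bounded by $\Xi$. Their limit satisfies (2) at level $\gamma'$. The iterates depend on $\eta$ only through the conditional law of $\xi_k$, hence only on the $b$ channels with memory. The test asks for $\gamma'\in(0,\gamma)$ and for $\Xi,K$ of this form satisfying (2). Each such condition is a matrix inequality of order $n+n_w$ with entries of degree at most $m+6$. The last claim follows from Note 1. □

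We use the following degree bound for quantifier elimination.

**Proposition 2** [17]. There is an absolute constant $c_0$ with the following property. The set of data that pass a test with $N$ unknowns and degree $\Delta$ is a Boolean combination of sign conditions on finitely many polynomials of degree at most $\Delta^{c_0N}$. In particular, its boundary lies in the union of the zero sets of finitely many nonzero polynomials of that degree. □

## III. Main Results

We treat in turn the attenuation level, stabilizability and running time.

### A. The Attenuation Level of a Scalar Plant

Consider the time-invariant plant

$$
x_{k+1}=\tfrac12x_k+\sum_{i=1}^m b_i\xi_k^iu_k^i+w_k,\qquad \|z_k\|^2=x_k^2+\sum_{i=1}^m\xi_k^i(u_k^i)^2,\tag{3}
$$

with $b_i=2^i\beta$, $\bar\mu^i=\varepsilon$ and $\bar v^i=1-\varepsilon$. Put $n_\eta=\sum_i4^i\eta_i$ and $S_\eta=n_\eta\beta^2$. The integers $n_\eta$ are distinct.

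Write $\mathbb E_\eta$ for expectation over the pattern $\xi$ that follows $\eta$, and let $x_+=\frac12+\sum_ib_i\xi_iu_i+w$. The Isaacs equation is $\Xi=\mathcal R(\Xi)$, where

$$
\mathcal R_\eta(\Xi)=1+\min_u\max_w\ \mathbb E_\eta\Big[\sum_i\xi_iu_i^2+\Xi_\xi x_+^2-\gamma^2w^2\Big].\tag{4}
$$

If $0<\Xi<\gamma^2$ and $0<\varepsilon<1$, the saddle point is the unique solution of

$$
u_i=-b_i\,\mathbb E_\eta[\Xi_\xi x_+\mid\xi_i=1],\qquad w=\gamma^{-2}\,\mathbb E_\eta[\Xi_\xi x_+].\tag{5}
$$

The probabilities in (5) are polynomials in $\varepsilon$. Thus $\mathcal R$ is a rational function of $(\Xi,\gamma,\beta,\varepsilon)$.

At $\varepsilon=0$, the equations for $w$ and for the $u_i$ with $\eta_i=1$ have determinant $1+(S_\eta-\gamma^{-2})\Xi_\eta$. Each remaining $u_i$ is then determined by an equation with coefficient $1+b_i^2\Xi_{\eta+e_i}$. So $\mathcal R$ is regular at $\varepsilon=0$ whenever $0<\Xi<\gamma^2$, and there it decouples:

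$$
\mathcal R_\eta(\Xi)=1+\frac{\Xi_\eta/4}{1+(S_\eta-\gamma^{-2})\Xi_\eta}.\tag{6}
$$

For $\gamma=2$, the fixed points of (6) are

$$
X_\eta^\pm=\frac{2}{1-S_\eta\pm\sqrt{S_\eta^2+2S_\eta}}.\tag{7}
$$

For $\eta=0$ this is the double root $2$.

Fix $\beta_0>0$ so small that all the roots are close to $2$ and all the values of $x_+$ are close to $1$. The map (6) is then strictly convex near the roots. For $\eta\neq0$, its derivative lies in $(0,1)$ at the smaller root $X_\eta^+$ and exceeds $1$ at $X_\eta^-$.

Let $F=\Xi-\mathcal R(\Xi)$ and $J=\det(\partial F/\partial\Xi)$.

**Lemma 3.** For each choice of signs $\sigma=(\sigma_\eta)_{\eta\ne0}$, the system $F=0$, $J=0$ has a unique real analytic solution $(\Xi^\sigma,\gamma^\sigma)$ near $(\beta,\varepsilon)=(\beta_0,0)$ with

$$\gamma^\sigma=2,\qquad\Xi_0^\sigma=2,\qquad\Xi^\sigma_\eta=X_\eta^{\sigma_\eta}\quad(\eta\neq0)$$

at $\varepsilon=0$. For small $\varepsilon>0$, the pair $(\Xi^\sigma,\gamma^\sigma)$ satisfies (2) with its saddle-point gains.

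*Proof:* At $\varepsilon=0$, $F_\eta$ depends only on $(\Xi_\eta,\gamma)$, and $J=\prod_\eta F_\eta'$. At the stated point, $F_0'=0$. The quantities $F_0''$, $\partial_\gamma F_0$ and $F'_\eta$ for $\eta\ne0$ are nonzero.

Let $(d\Xi,d\gamma)$ lie in the kernel of the Jacobian of $(F,J)$. The row of $F_0$ gives $d\gamma=0$. The other rows of $F$ then give $d\Xi_\eta=0$ for $\eta\ne0$. The row of $J$ gives $d\Xi_0=0$. Hence the implicit function theorem applies. Since $0<\Xi^\sigma<(\gamma^\sigma)^2$, the equation $F=0$ implies (2). □

Denote by $(\Xi^*,\gamma^*)$ the solution for which all signs are $+$.

**Lemma 4.** For $\beta$ near $\beta_0$ and small $\varepsilon>0$, we have $\gamma^*=\gamma_c$. For every other choice of signs, $\gamma^\sigma>\gamma_c$.

*Proof:* Let $M=\partial\mathcal R/\partial\Xi$ at $(\Xi^*,\gamma^*)$. By (5), its entries are $\Pr(\xi\mid\eta)\,x_+^2>0$. At $\varepsilon=0$, one eigenvalue of $M$ equals $1$ and the others lie in $(0,1)$. Since $J=0$ along the branch, $1$ is the Perron root of $M$ for small $\varepsilon>0$. Let $\pi>0$ satisfy $\pi^TM=\pi^T$.

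Let $(u^*_\eta,w^*_\eta)$ be the saddle points. Put $\omega_\eta=w^*_\eta/\Xi^*_\eta$, which is positive by (5). For $Y>0$, define

$$
G_\eta(Y,v,\gamma)=Y_\eta^2-Y_\eta-\gamma^2\omega_\eta^2+\mathbb E_\eta\Big[\sum_i\xi_iv_{\eta,i}^2+\frac{\big(\frac12Y_\eta+\sum_ib_i\xi_iv_{\eta,i}+\omega_\eta\big)^2}{Y_\xi}\Big].
$$

Suppose $(\Xi,K,\gamma)$ satisfies (2). Take $Y=1/\Xi$ and $v_\eta=K(\eta)Y_\eta$. Then (2) with $x_k=Y_\eta$ and $w_k=\omega_\eta$ says that $G_\eta\le0$.

Now put $Y^*=1/\Xi^*$ and $v^*_\eta=Y^*_\eta u^*_\eta$. At $(Y^*,v^*,\gamma^*)$, each $G_\eta$ vanishes. Because the saddle point is stationary in both $u$ and $w$, the gradient of $G_\eta$ in $v$ is zero. Its differential in $Y$ is $(Y_\eta^*)^2\big((M-I)\,d\Xi\big)_\eta$, where $\Xi=1/Y$.

With $\lambda_\eta=\pi_\eta(\Xi^*_\eta)^2$, the function $\sum_\eta\lambda_\eta G_\eta(\cdot,\cdot,\gamma^*)$ is therefore stationary at $(Y^*,v^*)$. It is the sum of $\sum_\eta\lambda_\eta Y_\eta^2$ and a convex function. Consequently, every solution of (2) satisfies

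$$
0\ge\sum_\eta\lambda_\eta G_\eta(Y,v,\gamma)\ge\sum_\eta\lambda_\eta\Big[(Y_\eta-Y^*_\eta)^2+\big((\gamma^*)^2-\gamma^2\big)\omega_\eta^2\Big].
$$

Thus $\gamma\ge\gamma^*$, with equality only if $\Xi=\Xi^*$. Lemma 3 now gives both claims. □

**Theorem 5.** For the plant (3), a nonzero real polynomial in $(\beta,\varepsilon,\gamma)$ that vanishes on the graph of $\gamma_c$ has degree at least $2^{2^m-1}$ in $\gamma$. Every exact level test for scalar time-invariant plants over $m$ channels, whose data are the plant, the channel probabilities and $\gamma$, satisfies

$$
N\log_2\Delta\ \ge\ (2^m-1)/c_0.
$$

*Proof:* Let $\mathbb K$ be the field generated over $\mathbb R(\beta)$ by the functions $\sqrt{n_\eta\beta^2+2}$ for $\eta\ne0$. The radicands are pairwise nonproportional irreducible polynomials. Hence the Galois group of $\mathbb K$ consists of all $2^{2^m-1}$ sign changes of these square roots. By (7), a sign change exchanges $X_\eta^+$ and $X_\eta^-$.

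Expand the solutions of Lemma 3 in powers of $\varepsilon$. Their coefficients are found recursively by solving linear systems with the Jacobian of $(F,J)$. They are therefore rational functions of $\beta$ and of the chosen roots, given by the same formulas for every $\sigma$. Thus $\gamma^*\in\mathbb K[[\varepsilon]]$, and the automorphism $\sigma$, applied to the coefficients, sends $\gamma^*$ to $\gamma^\sigma$. By Lemma 4, only the identity fixes $\gamma^*$. Its orbit therefore has $2^{2^m-1}$ elements.

Suppose $P\neq0$ vanishes on an open piece of the graph of $\gamma^*$. By analyticity, $P(\beta,\varepsilon,\gamma^*)=0$ in $\mathbb K[[\varepsilon]]$. All members of the orbit are then roots of $P$ in this integral domain. This proves the degree bound.

Finally, restrict an exact level test to the family (3). Its data are affine in $(\beta,\varepsilon,\gamma)$, so the degree does not increase. The graph of $\gamma_c$ lies in the boundary of the set where the test holds. The product of the polynomials from Proposition 2 vanishes on this graph. By analyticity, one of its factors vanishes on the graph of $\gamma^*$. Hence $\Delta^{c_0N}\ge2^{2^m-1}$. □

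### B. Stabilizability over Prescribed Channels

Theorem 5 varies the channels, and its proof uses long bursts. We now fix the channels, allowing their memory to be arbitrarily weak. Suppose channels $1,\dots,b$ have memory, where $b\ge2$.

Let $\mathsf T=\bigotimes_iT_i$, so that $(\mathsf TU)(\eta)=\mathbb E_\eta U(\xi)$. Let $\mathsf E_i$ denote multiplication by $1-\eta_i$, and put $\mathsf G=I-\mathsf E_b$.

A *network* is a finite set of nodes. A *valuation* $V$ assigns a strictly positive function $V_r(\eta)$ to each node $r$. A *port* is a nonzero, nonnegative linear combination of nodes. Its value is the same combination of their values. Each node has one or two input ports and is of one of three types:

$$
\begin{array}{lll}
\text{idle, input }U:&&\mathcal R_rV=\mathsf TU,\\[2pt]
\text{reading channel }i,\text{ input }U:&&\mathcal R_rV=\mathsf T\mathsf E_iU,\\[2pt]
\text{gate, inputs }U^\pm:&&\mathcal R_rV=\mathsf T(U^++U^-)-\dfrac{[\mathsf{TG}(U^+-U^-)]^2}{\mathsf{TG}(U^++U^-)}.
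\end{array}\tag{8}
$$

Positive inputs give positive outputs. For a gate, the output is at least $\mathsf{TE}_b(U^++U^-)$. We draw an edge from $r$ to each node that has positive weight in an input of $r$.

**Lemma 6.** A network with $R$ nodes determines a plant (1) with $n=2$ and $2R+1$ modes, with the following properties.

(a) If some valuation satisfies $\mathcal RV\ge V$, the plant is not stabilizable.

(b) Suppose some valuation satisfies $\mathcal RV\le V$, with strict inequality for all $\eta$ at a node reachable from every node. Then the plant is stabilizable.

The weights enter only the transition probabilities, and they enter affinely.

*Proof:* Let $\omega^\pm_{rs}$ be the weight of $s$ in the input $U^\pm$ of $r$. For nodes with one input, set $U^+=U$ and $\omega^-=0$. Choose an integer $\rho$ whose square exceeds the total input weight of every node.

The modes are the pairs $(r,\pm)$ and one further mode $o$. With $e_+,e_-$ the coordinate vectors of $\mathbb R^2$, put $A(r,\pm)=\rho\mathbf 1e_\pm^T$. The matrix $B(r,\pm)$ is zero for an idle node. For a node reading channel $i$, its only nonzero column is column $i$, equal to $\mathbf 1$. For a gate, its only nonzero column is column $b$, equal to $(1,-1)^T$. Put $A(o)=0$ and $B(o)=0$. In all modes take $D_1=I$ and $\|z\|^2=\|x\|^2+\|\xi u\|^2$.

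From $(r,\cdot)$, the chain moves to $(s,\pm)$ with probability $\omega^\pm_{rs}/\rho^2$, and otherwise to $o$. From $o$, it moves uniformly over all modes. It is irreducible and aperiodic.

In mode $(r,\pm)$, put $y_k=e_\pm^Tx_k$ and $\mathcal V_k=V_r(\xi_{k-1})y_k^2$. In mode $o$, put $y_k=\mathcal V_k=0$. Take $w\equiv0$. Minimizing a scalar quadratic shows that

$$
\min_{u_k}\ \mathbb E[\mathcal V_{k+1}\mid x_k,r_k,\xi_{k-1}]=(\mathcal R_rV)(\xi_{k-1})\,y_k^2,
$$

with a minimizer linear in $y_k$. In case (a), $\mathbb E\mathcal V_k$ is nondecreasing under every causal control. This excludes stabilization.

In case (b), use the minimizing gains. Second moments of $y_k$ then evolve through a nonnegative matrix $\mathcal L$, indexed by pairs $(r,\eta)$, with $\mathcal LV=\mathcal RV\le V$. The loss of all packets always has positive probability, and the control has no effect in that event. Hence the entry of $\mathcal L$ from $(r,\eta)$ to $(s,0)$ is positive for every edge $r\to s$.

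The matrix $\operatorname{diag}(V)^{-1}\mathcal L\operatorname{diag}(V)$ is thus substochastic, and a row with sum below $1$ is reachable from every row. Its spectral radius is less than $1$. Since $\|x_{k+1}\|$ is bounded by a constant times $|y_k|$, the loop is mean-square stable. □

From now on, all functions depend only on $\eta_1,\dots,\eta_b$. On these functions $\mathsf T$ is invertible. Define the positive product function

$$
h=\bigotimes_{i=1}^bh_i,\qquad h_i=T_i^{2i-1}\begin{bmatrix}\vartheta_i+1\\1\end{bmatrix},\qquad \vartheta_i=\max\Big\{\frac{1-\bar\mu^i}{1-\bar v^i},\frac{\bar\mu^i}{\bar v^i}\Big\}.
$$

A *module* is an acyclic subnetwork with given input ports. Its values are propagated by (8). The next lemma shows that a module can undo the channel noise exactly, at the cost of attenuation.

**Lemma 7.** For $j=1,\dots,J$, let $h^{(j)}$ be a positive product function and $L_j$ a product operator. There is $\epsilon_0>0$ with the following property. For any coefficients $|\epsilon_j|\le\epsilon_0$, a module with $O(Jb)$ nodes transforms pairs of ports with values $h^{(j)}\pm y_j>0$ into a pair with values

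$$h\pm\sum_j\epsilon_jL_jy_j.$$

The module does not depend on the $y_j$. Each of its input ports is reachable from both output ports.

*Proof:* By averaging outputs, it suffices to treat $J=1$. Write $h'=\bigotimes_ih_i'$ for the input function and $L=\bigotimes_iL^i$. Let $E=\operatorname{diag}(1,0)$.

The four matrices $E^aT_iE^{a'}$, with $a,a'\in\{0,1\}$, form a basis of $\mathbb R^{2\times2}$, because all entries of $T_i$ are nonzero. Choose $\lambda_{aa'}$ such that

$$
\sum_{a,a'}\lambda_{aa'}E^aT_iE^{a'}=T_i^{-(2i-1)}L^i\,T_i^{-2(b-i)}.
$$

Next let $g=T_i^{2(b-i)}h_i'>0$. The vectors $T_ig$ and $T_iEg$ are positive, and the ratio of first to second coordinate is at most $\vartheta_i$ for both. The vectors $ET_ig$ and $ET_iEg$ are positive multiples of $(1,0)^T$. Hence there are $c_{aa'}>0$ with

$$
\sum_{a,a'}c_{aa'}E^aT_iE^{a'}g=(\vartheta_i+1,\,1)^T.
$$

Two nodes in series apply $\mathsf W_{aa'}=\mathsf T\mathsf E_i^a\mathsf T\mathsf E_i^{a'}$ to a port. If $|\delta_i\lambda_{aa'}|<c_{aa'}$ for all $a,a'$, sixteen nodes therefore transform a pair $P^\pm$ into

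$$
\sum_{a,a'}\mathsf W_{aa'}\Big[\frac{c_{aa'}+\delta_i\lambda_{aa'}}2P^\pm+\frac{c_{aa'}-\delta_i\lambda_{aa'}}2P^\mp\Big].
$$

All these weights are positive. This block applies $\sum c_{aa'}\mathsf W_{aa'}$ to the sum of the pair and $\delta_i\sum\lambda_{aa'}\mathsf W_{aa'}$ to the difference. On each coordinate other than $i$, it acts as the square of that channel's transition matrix.

Apply the blocks in the order $i=b,b-1,\dots,1$. The half-sum becomes $h$, and the half-difference becomes $(\prod_i\delta_i)Ly$. The product $\prod_i\delta_i$ can be any sufficiently small number. □

Call $(\eta_1,\dots,\eta_{b-1})$ the *address*. A *register holding* $y$ is a pair of ports with values $h(1\pm y)$, where $y$ is a function of the address and $|y|<1$. Operators on functions of the address act as the identity on coordinate $b$. Put $\kappa=\mathsf{TG}h$, which is a positive product function.

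**Lemma 8.** Let $y$ denote the contents of several registers. Consider

$$
\Phi(y)=\ell(y)-\sum_jc_j\frac{f_j(y)^2}{1+\varepsilon g_j(y)},\qquad c_j>0,\tag{9}
$$

where $\ell,f_j,g_j$ are structured linear maps into functions of the address. Let $\varepsilon>0$ be below a bound that depends only on the $f_j$, the $g_j$ and the channels. Then, for every sufficiently small $\nu>0$, a module produces a port with value

$$\mathsf Th+\nu\kappa\,\Phi(y).$$

For a bounded number of fractions, its size is $O(b)$ times the total number of terms of $\ell,f_j,g_j$. The module does not depend on $y$.

*Proof:* For a function $f$ of the address, put $\mathsf Qf=\mathsf T^{-1}(\kappa f)$. Its last tensor factor is $\operatorname{diag}(0,1)h_b$. Hence $\mathsf{GQ}f=\mathsf Qf$ and $\mathsf{TGQ}f=\kappa f$.

For small $\varepsilon$, Lemma 7 provides ports

$$U^\pm=\tfrac12\big[h+\varepsilon\mathsf Q(g_j\pm f_j)\big].$$

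By (8), a gate with these inputs has value

$$
\mathsf Th+\kappa\Big(\varepsilon g_j-\frac{\varepsilon^2f_j^2}{1+\varepsilon g_j}\Big).
$$

Give this gate the weight $\nu c_j/\varepsilon^2$. Give the remaining weight $\omega=1-\nu\sum_jc_j/\varepsilon^2$ to an idle node with input

$$
h+\frac\nu\omega\,\mathsf Q\Big(\ell-\frac1\varepsilon\sum_jc_jg_j\Big).
$$

For small $\nu$, the weight $\omega$ is positive and Lemma 7 provides this input. The weighted sum has the required value. □

Every square in (9) has a minus sign, whereas a register needs both a signal and its negative. We resolve this with an identity. For $0<\varepsilon,\alpha\le1$ and $|\delta|\le\frac12$, define

$$
p_0=\alpha\delta,\quad a_0=1,\qquad q_t=\frac{p_t^2}{a_t},\qquad a_{t+1}=a_t+\varepsilon q_t,\qquad p_{t+1}=\alpha q_t.\tag{10}
$$

Then $|p_t|,q_t\le\frac12$. Each $p_t$ is a rational function of $\delta$ with a zero of order exactly $2^t$ at $\delta=0$. Moreover,

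$$
q_t-\frac{p_t^2}{a_{t+1}}=\frac{\varepsilon q_t^2}{a_{t+1}}=\frac{\varepsilon}{\alpha^2}\,q_{t+1}.\tag{11}
$$

So both $q_{t+1}$ and $-q_{t+1}$ can be written with negative squares only.

Read the address as an integer $t\in\{0,\dots,H\}$, where $H=2^{b-1}-1$. Define

$$(\mathsf Sf)_t=f_{t-1},\quad(\mathsf Sf)_0=0,\qquad(\mathsf\Sigma f)_t=\sum_{s<t}f_s.$$

Each of these operators has $b-1$ terms, one for each possible most significant bit at which the two indices differ. Let $\mathbf e$ be the indicator of $t=0$.

**Lemma 9.** There are $\varepsilon,\alpha>0$ and a family of plants, indexed by $|\delta|,|\tau|\le\frac12$, with the following properties.

(a) Each plant has $n=2$ and $O(b^2)$ modes.

(b) Only the mode transition probabilities vary, and they are polynomials of degree at most $2$ in $(\delta,\tau)$.

(c) The plant is stabilizable if and only if $(1-\tau)(1+\alpha p_H)<1$.

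*Proof:* Start with an idle node $r_*$, whose input is specified below, and assign it the value $\mathsf Th$. Add four idle *source nodes* fed by $r_*$ with weights $1\pm\delta$ and $1\pm\delta^2$. Their values are $(1\pm\delta)\mathsf T^2h$ and $(1\pm\delta^2)\mathsf T^2h$.

Two registers will hold $p$ and $q$. Apply Lemma 8, with common $\varepsilon$ and $\nu$, to

$$
\Phi^+=q-\frac{p^2}{1+\varepsilon(\mathsf\Sigma q+q)},\qquad \Phi^-=-\frac{\varepsilon q^2}{1+\varepsilon(\mathsf\Sigma q+q)}.
$$

If the registers hold the sequences (10), then $\Phi^-=-\Phi^+$ by (11). The two resulting ports have values $\mathsf Th\pm\nu\kappa\Phi^+$, and so form an input pair for Lemma 7.

By (10) and (11),

$$
p=\alpha\delta\,\mathbf e+\alpha\,\mathsf Sq,\qquad q=\alpha^2\delta^2\,\mathbf e+\frac{\alpha^2}{\varepsilon}\,\mathsf S\Phi^+.\tag{12}
$$

After multiplication by $h$, the right sides are structured linear images of the signals

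$$\delta\mathsf T^2h,\qquad\delta^2\mathsf T^2h,\qquad hq,\qquad\nu\kappa\Phi^+.$$

The coefficients tend to zero with $\alpha$. Having chosen $\varepsilon$ and then $\nu$, choose $\alpha$ small enough for Lemma 7 to implement (12). Define the two registers to be the output pairs of these modules.

Evaluating a function at $t=H$ and copying the result to all addresses is a product operator. After decreasing $\alpha$ if necessary, one more module therefore gives a port with value $h(1+\alpha p_H)$. Feed this port to $r_*$ with weight $1-\tau$. The network has $O(b^2)$ nodes. Choose $\rho$ in Lemma 6 uniformly in $(\delta,\tau)$. This proves (a) and (b).

To construct a valuation, propagate values through the modules, starting from the source nodes and from the register values $h(1\pm p)$ and $h(1\pm q)$. All values are positive. By (12), the ports that define the registers reproduce exactly the values assumed for them. Hence $\mathcal R_rV=V_r$ for $r\ne r_*$, while

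$$
\mathcal R_{r_*}V=(1-\tau)(1+\alpha p_H)\,V_{r_*}.
$$

Every module node leads to a register or a source node. Each register leads to a source node through its $\mathbf e$ term, and the source nodes lead to $r_*$. Lemma 6 gives (c). □

**Theorem 10.** Fix any $m$ channels with transition probabilities in $(0,1)$, of which $b\ge2$ have memory. There is a number of modes $\mathcal M=O(b^2)$ for which every exact stabilizability test for plants with $n=2$ satisfies

$$
N\log_2\Delta\ \ge\ \frac{2^{b-1}-1}{2c_0}.
$$

The test may depend on the channels in an arbitrary way. An exact level test satisfies the same bound with $N+1$ in place of $N$.

*Proof:* Restrict the test to the family of Lemma 9. It then has degree at most $2\Delta$. It holds exactly when $\tau>\phi(\delta)$, where

$$\phi=\frac{\alpha p_H}{1+\alpha p_H}.$$

This rational function has a zero of order $2^H$ at $\delta=0$.

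By Proposition 2, a nonzero polynomial $P(\delta,\tau)$ of degree at most $(2\Delta)^{c_0N}$ vanishes at infinitely many points of the graph of $\phi$. Thus $P(\delta,\phi(\delta))\equiv0$. After dividing by a power of $\tau$, we may assume $P(\delta,0)\not\equiv0$. Then

$$P(\delta,0)=P(\delta,0)-P(\delta,\phi(\delta))=O(\delta^{2^H}),$$

so $\deg P\ge2^H$. Since $2\Delta\le\Delta^2$, the bound follows. For the last claim, treat $\gamma$ as an unknown and use Note 1. □

**Remark 2.** The plant can also be held fixed while only arrival probabilities vary. Add five memoryless channels with loss probabilities $(1\pm\delta)/2$, $(1\pm\delta^2)/2$ and $(1-\tau)/2$. Let the four source nodes and $r_*$ read these channels, each with weight $2$. On our valuations they act exactly as before. Thus the bound of Theorem 10 applies to exact descriptions of the stabilizing arrival probabilities of one fixed plant. □

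### C. Computational Complexity

The preceding bounds concern real-number tests. We now consider Turing machines with rational input written in binary.

**Theorem 11.** Fix rational numbers $\bar v,\bar\mu\in(0,1)$ with $\bar v\ne\bar\mu$. Given $m$ and a rational plant (1) with $n=2$, it is EXPTIME-hard to decide whether the plant is stabilizable over $m$ independent channels with these parameters. Equivalently, it is EXPTIME-hard to decide whether $\gamma_c<\infty$. For some $c>0$, no deterministic Turing machine decides this in time $2^{cm}$ times a polynomial in the input length.

*Proof:* Fix a deterministic one-tape machine with running time $2^{\mathrm{poly}(|X|)}$ on input $X$. Assume that it ends at cell $0$ and remains there in its final state. Encode each cell, together with the head state if present, by a fixed number of bits. One of these bits indicates acceptance.

*Step 1: a structured description of the computation.* The next content of a cell is a fixed Boolean function of that cell and its two neighbours. Express it by a layered circuit of depth $d_0$ in which each gate is the AND of two possibly negated outputs of the previous layer. The first layer reads the last layers of the three cells. Index the gates by $e\in\{0,1\}^{l_0}$, adding dummy gates if necessary.

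Choose $l=\mathrm{poly}(|X|)$ so that $2^l$ exceeds both the number of cells in use and $d_0$ times the running time. Place one copy of the circuit at each cell $j$ of a cyclic tape of length $2^l$. Update all gates simultaneously. With $+1$ for true and $-1$ for false, the gate values satisfy

$$
\sigma_{t+1}=\mathrm{AND}(\mathsf W_1\sigma_t,\mathsf W_2\sigma_t).
$$

Each $\mathsf W_i$ is a bounded sum of operators, each of which is a cyclic shift by $0$ or $\pm1$ in $j$ tensored with a signed matrix unit in $e$. So $\mathsf W_i$ is structured with $O(l)$ terms.

Initially, let the last layer hold the starting configuration and set all other gates to $+1$. Then $\sigma_0$ is a sum of $O(|X|+1)$ product functions. At time $td_0$, the last layer holds configuration $t$. Hence, for some $t^*<2^l$ and some $e^*$, we have $\sigma_{t^*}(0,e^*)=1$ exactly when $X$ is accepted.

*Step 2: the network.* Take $m=b=2l+l_0+1$, with addresses $(t,j,e)$. Use the network of Lemma 9 with $\delta=\frac12$ and $\tau=0$. The operators $\mathsf S$ and $\mathsf\Sigma$ now act on $t$ alone, and $p,q$ are constant in $(j,e)$.

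Add a register for $d=\sigma p$, and write $d_i=\mathsf W_id$. For $s_1,s_2\in\{\pm1\}$,

$$
\begin{aligned}
\mathrm{AND}(s_1,s_2)&=1-\tfrac14\big[(1-s_1)^2+(1-s_2)^2+(s_1-s_2)^2\big],\\
-\mathrm{AND}(s_1,s_2)&=\tfrac54-\tfrac14(1+s_1+s_2)^2.
\end{aligned}
$$

Define

$$
\Psi^+=q-\frac{(p-d_1)^2+(p-d_2)^2+(d_1-d_2)^2}{4(1+\varepsilon\mathsf\Sigma q)},\qquad
\Psi^-=\frac54q-\frac{(p+d_1+d_2)^2}{4(1+\varepsilon\mathsf\Sigma q)}.
$$

Both expressions have the form (9). Since $q=p^2/(1+\varepsilon\mathsf\Sigma q)$, their values at time $t$ are $\pm\sigma_{t+1}q_t$. By (10),

$$
d=\alpha\delta\,\sigma_0\mathbf e+\alpha\,\mathsf S\Psi^+.
$$

Implement this equation by Lemmas 8 and 7, exactly as in (12). The constants $\varepsilon$, $\nu$ and $\alpha$ are chosen, in that order, small enough for all the modules.

Finally, feed $r_*$ with the port of value $h\big(1-\alpha d(t^*,0,e^*)\big)$. The valuation constructed as in Lemma 9 satisfies $\mathcal R_rV=V_r$ for $r\ne r_*$, and

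$$
\mathcal R_{r_*}V=\big(1-\alpha\,\sigma_{t^*}(0,e^*)\,p_{t^*}\big)V_{r_*},\qquad p_{t^*}>0.
$$

The node $r_*$ is again reachable from every node. By Lemma 6, the plant is stabilizable exactly when $X$ is accepted.

*Step 3: the cost of the reduction.* There are polynomially many nodes. The coefficients in Lemma 7 are computed from powers of one fixed rational $2\times2$ matrix, with exponents $O(m)$, and from linear systems of fixed size. They have polynomial bit length. The bound $\epsilon_0$ is obtained from a product of $m$ such numbers. Thus $\varepsilon$, $\nu$ and $\alpha$ can be chosen successively with polynomial bit length. The plant is computed in polynomial time, without computing the valuation. This proves EXPTIME-hardness.

By the time hierarchy theorem [18], some language is decidable on one tape in time $2^{O(|X|)}$ but is not decidable by any deterministic machine in time $2^{|X|}$. For this language our reduction has $m=O(|X|)$. This gives the last claim. □

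**Remark 3.** The plants of Theorems 10 and 11 have singular matrices $A(r)$, whereas [1] assumes that they are invertible. They are also extremely close to the stabilizability boundary, since $p_t$ has order $\delta^{2^t}$. The plant of Theorem 5 is stable, has no jumps, and satisfies the invertibility assumption. □

## IV. Example

We illustrate Theorem 5 with the plant (3), for small $\beta$. Put $s_i=4^i\beta^2$.

At $\varepsilon=0$, the critical level is $2$. It is determined by the pattern in which all packets are lost, and there $w=\frac12$ and $x_+=1$. To first order in $\varepsilon$, channel $i$ alone recovers with probability $\varepsilon$. The controller then reduces the continuation weight from $2$ to

$$
\frac{X_{e_i}^+}{1+s_iX_{e_i}^+}=2\Big(1+s_i-\sqrt{s_i^2+2s_i}\Big).
$$

At this point $\partial\mathcal R_0/\partial\Xi_0=1$ and $\partial\mathcal R_0/\partial\gamma=-2\gamma w^2=-1$. Differentiating $F_0=0$ gives

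$$
\gamma_c=2-2\varepsilon\sum_{i=1}^m\Big(\sqrt{s_i^2+2s_i}-s_i\Big)+O(\varepsilon^2).
$$

The linear term contains the $m$ square roots belonging to patterns with one delivered packet. Lemma 4 shows that the full expansion depends on all $2^m-1$ square roots, and that no combination of sign changes leaves it unchanged.

For ten channels, $\gamma_c$ therefore has algebraic degree at least $2^{1023}$. If the ten channels are memoryless, Proposition 1 decides feasibility with twelve unknowns.

## V. Conclusions

We have shown that the exponential number of coupled Riccati equations in [1] is necessary for an exact solution. For jump plants, and for tests of degree at most exponential in a polynomial of the problem size, the least number of unknowns is $2^b$ up to polynomial factors, where $b$ counts the channels with memory. When the channel probabilities are part of the data, an exponential bound already holds for the attenuation level of scalar time-invariant plants. Deciding whether a jump plant admits any finite level is EXPTIME-hard for every fixed rational channel with memory and transition probabilities in $(0,1)$.

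These bounds leave room for small sufficient conditions and for approximation schemes. We have not determined whether Theorems 10 and 11 extend to plants without jumps, or whether the decision problem belongs to EXPTIME.
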